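# Catalyst under the Performance Loss: Bifurcation with Momentum and the Size of the Magnitude Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Catalyst pruning pairs each filter $M$ with an auxiliary scalar $d$, penalizes $\|dM\|_2$, and removes the filter if the ratio $c=|d|/\|M\|_2$ ends above one. Jung and Lee proved that this ratio moves exponentially away from one. Their theorem has no performance loss and no momentum, and it gives no decision at the recommended initialization $c=1$. We prove bifurcation for heavy-ball training under an arbitrary sequence of loss gradients, from any initial ratio, with constants independent of the dimension and the momentum. An explicit linear score of the gradients decides the outcome whenever it lies outside a small window and the pair stays above the noise level. The window is optimal up to an absolute factor for every admissible schedule. In the limit of strong regularization the score becomes an integrated gradient of the loss, so the pruned set is determined by the pretrained network. We also show that exact freedom from magnitude bias fails, and we compute the leading bias under Gaussian gradient noise.

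## 1 Introduction

A regularizer for structured pruning should separate the filters into two distant groups, and the loss should decide which filter joins which group. Jung and Lee [1] designed the Catalyst regularizer $\|DW\|_{2,1}=\sum_i|D_{ii}|\|F_i\|_2$ for this purpose. Here the $F_i$ are the filters of a layer $W$, and $D$ is an auxiliary diagonal matrix.

Their bifurcation theorem [1, Theorem 3.4] treats gradient descent on one term $\|dM\|_2$, with weight decay $\alpha$ and small steps $\lambda_t$ bounded away from zero. If $c_0<1$, the ratio $c_t$ decreases geometrically until it first reaches $\lambda_t/(1-\alpha)$. The case $c_0>1$ is symmetric. If $c_0=1$, the ratio never moves.

The algorithm, however, starts every filter at $c_0=1$. Its decisions come from the performance loss, which is absent from the theorem. It also uses momentum and unequal weight decays, and it can run past the first hitting time. We extend the theorem to this setting.

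- **Bifurcation under the loss.** Our main result, Theorem 3.4, gives the decision, the margin and the size of the surviving variable at a prescribed horizon. It assumes no smoothness, convexity or independence. Its two thresholds on the score are sharp up to constants.
- **A sharp momentum threshold.** Without the loss, the decision is preserved for all time when $\sup_t(\alpha_t+\lambda_t)<(1-\sqrt\beta)^2$, where $\beta$ is the momentum. This bound cannot be raised (Theorem 3.2).
- **The pruned set.** For minibatch training of a whole network under strong regularization, we identify the pruned filters from the initial parameters (Theorem 4.1).
- **The magnitude bias.** A rescaling that preserves the network function can reverse the decision. Under Gaussian noise the bias is of order one over the filter norm, and a modified initialization removes its leading term (Theorem 4.3).

## 2 Related Works

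### 2.1 Structured pruning

The closest result is the theorem of [1] described above. IPPRO [2] ranks filters by one gradient step from $c=1$, and argues from the instability of that boundary that this step predicts the outcome. Our score weights the gradients of all steps, and for a general loss its sign can differ from that of the first step (Remark 4.2). Duersch et al. [3] also show that product-norm penalties amplify imbalance between their factors, and use additive penalties instead. We are not aware of an earlier bifurcation theorem for Catalyst that covers both momentum and a loss acting throughout training.

### 2.2 Momentum, imbalance and escape from a saddle

Conservation of a difference of squared norms under gradient flow is known for homogeneous models [4], including nonsmooth objectives [5]. Papazov, Pesme and Flammarion [6] study momentum flow on diagonal linear networks in sum and difference coordinates. They identify the step size divided by $(1-\beta)^2$ as the relevant parameter, and prove that the imbalance does not vanish when this parameter is small relative to the initial imbalance. We use the same coordinates and parameter. Our threshold in Theorem 3.2 concerns a different objective, holds in discrete time, and does not depend on the initial imbalance.

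For small diffusions near a smooth saddle, an exponentially weighted integral of the noise selects the exit direction. See Bakhtin [8], building on Kifer [7]. Our score adapts this idea to pathwise estimates for a nonsmooth function with momentum. We also use the standard auxiliary sequence for heavy ball [9] and classical Sturm comparison and Wronskian arguments. The path integral in Theorem 4.1 has the form of the integrated gradients of [10].

## 3 Theoretical Aspects

Section 3.1 sets up the dynamics, and Section 3.2 treats the regularizer alone. Section 3.3 defines the score. Section 3.4 states the main theorem.

### 3.1 Problem Formulation: One Channel under Training

For $x=(d,M)\in\mathbb R\times\mathbb R^N$, put $\|x\|=\max(|d|,\|M\|_2)$ and $R(x)=|d|\|M\|_2$. We call $d$ and $M$ the two *blocks* of $x$. We set $\nabla R=0$ where $R=0$. For a momentum $\beta\in[0,1)$, write
$$\mathcal H\phi_t=\phi_{t+1}-(1+\beta)\phi_t+\beta\phi_{t-1}.$$

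**Definition 3.1.** Given $\lambda_t>0$, $\alpha_t\ge0$ and vectors $g_t=(g_t^d,g_t^M)$, a *Catalyst trajectory* solves
$$\mathcal Hx_t=-\alpha_tx_t-\lambda_t\big(\nabla R(x_t)+g_t\big),\qquad x_{-1}=x_0,\quad d_0>0,\quad M_0\ne0. \tag{1}$$
We write
$$c_t=\frac{|d_t|}{\|M_t\|_2},\qquad q_t=\min(c_t,1/c_t),\qquad u=\frac{M_0}{\|M_0\|_2},$$
$$r=d_0+\|M_0\|_2,\qquad m_0=d_0-\|M_0\|_2.$$
The filter is *pruned* at time $T$ if $c_T>1$.

Under heavy-ball training on $\mathcal L+\gamma_t\|DW\|_{2,1}$ with learning rate $\eta_t$, every channel satisfies (1) with $\lambda_t=\eta_t\gamma_t$. The vector $g_t$ is that channel's minibatch gradient of $\mathcal L$, divided by $\gamma_t$. It may depend on all parameters and on the past. It can also absorb a difference between the weight decays of $d$ and $M$.

The schedule defines two scalar sequences by $U_{-1}=U_0=V_{-1}=V_0=1$ and
$$\mathcal HU_t=(\lambda_t-\alpha_t)U_t,\qquad \mathcal HV_t=-(\lambda_t+\alpha_t)V_t.$$

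### 3.2 Bifurcation behavior without the loss

**Theorem 3.2.** Let $g_t=0$. Suppose that some $\rho\in(0,1)$ with $\rho^2\ge\beta$ satisfies
$$\alpha_t+\lambda_t\le(1-\rho)(1-\beta/\rho)\quad\text{for all }t. \tag{2}$$

1. For every $t$, we have $d_t^2-\|M_t\|_2^2=\Pi_t\,(d_0^2-\|M_0\|_2^2)$ with $\Pi_t\ge U_tV_t$. Also $0<U_tV_t\le1$ and $U_t/V_t\ge\prod_{k<t}(1+2\lambda_k)$.
2. Let $t_*\le\infty$ be the first time with $|m_0|U_t\ge rV_t$. Then
$$q_t=\frac{\big|rV_t-|m_0|U_t\big|}{rV_t+|m_0|U_t}\qquad(t\le t_*).$$
If $\rho^2>\beta$, then $q_t\le\rho^{-1}(1-\beta/\rho^2)^{-2}\sup_k\lambda_k$ for all $t\ge t_*$.
3. If $\beta=0$ and $q_t>0$, then
$$\operatorname{artanh}q_{t+1}=\Big|\operatorname{artanh}q_t-\operatorname{artanh}\frac{\lambda_t}{1-\alpha_t}\Big|.$$

Conversely, let $\alpha\le\lambda$ be constant with $\alpha+\lambda>(1-\sqrt\beta)^2$. Then the sign of $d_t^2-\|M_t\|_2^2$ fails to be preserved for every $c_0\ne1$ sufficiently close to $1$.

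The proof, in Appendix B, reduces (1) to two scalar recurrences. For $\beta=0$ and $t<t_*$ it recovers the dynamics of [1]. Part 3 also shows what happens afterwards. With constant steps, $q_t$ either hits zero exactly or eventually has period at most two, with consecutive values of $\operatorname{artanh}q_t$ summing to $\operatorname{artanh}(\lambda/(1-\alpha))$. A floor proportional to the step is therefore unavoidable.

### 3.3 The score of a filter

From now on, fix a horizon $T\ge1$ and assume
$$\lambda_t\le h(1-\beta)^2,\quad h\le\tfrac1{100},\qquad \alpha_t\le\kappa\lambda_t,\quad0\le\kappa<1. \tag{3}$$
The condition on $\alpha_t$ is natural: for $\alpha\ge\lambda$, the function $\lambda R+\frac\alpha2(d^2+\|M\|_2^2)$ is convex and has no saddle. Put
$$K=\frac{120}{1-\kappa},\qquad \ell_t=\frac{\lambda_t}{1-\beta},\qquad\Lambda_t=\sum_{k<t}\ell_k,$$
$$\Theta_t=\sum_{k<t}\frac{\alpha_k}{1-\beta},\qquad E=e^{-\Theta_T-35h\Lambda_T}.$$

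**Definition 3.3.**

1. The *noise level* is $\epsilon=\max_{t\le T}\|n_t\|$, where $n_{-1}=n_0=0$ and $\mathcal Hn_t=-(\alpha_t+\lambda_t)n_t-\lambda_tg_t$.
2. The *score* is
$$S=m_0+\sum_{k<T}\lambda_k\omega_k\big(\langle u,g_k^M\rangle-g_k^d\big),\qquad \omega_k=U_k\sum_{j=k}^{T-1}\frac{\beta^{j-k}}{U_jU_{j+1}}.$$
3. The *window* is
$$\Omega=\epsilon^2\Big(\frac1{U_T(rV_T+\epsilon)}+\sum_{k<T}\frac{\lambda_k\omega_k}{rV_k+\epsilon}\Big).$$

The weights $\omega_k$ depend only on the schedule. Appendix A shows that $\epsilon\le\max_t\|g_t\|$. The noise level can be much smaller than this, because $n_t$ averages the gradients.

### 3.4 Bifurcation behavior under the performance loss

Throughout, $C$ denotes an absolute constant.

**Theorem 3.4.** Assume (3), let $(g_t)$ be arbitrary, and put $\mu=\min_{t\le T}\|x_t\|$.

1. If $|S|>100\,\Omega$ and $\mu\ge K\epsilon$, then $c_T-1$ has the sign of $S$, and
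$$q_T\le\max\Big\{1-\frac{|S|\,U_T}{C\,r\,V_T},\ \ 30h+\frac{12\epsilon}{\mu}\Big\}. \tag{4}$$
Once $q_t\le1/2$, the sign of $c_t-1$ stays fixed up to time $T$.
2. If $S\ne0$ and
$$E\sqrt{r|S|}\ge1000\,K\epsilon\,(1+\Lambda_T), \tag{5}$$
then both hypotheses of part 1 hold, and for all $t\le T$,
$$\tfrac1{1000}E\sqrt{r|S|}\le\|x_t\|\le Cre^{35h\Lambda_T}.$$
3. Under the hypotheses of part 2, if $q_T\le1/2$, then
$$\Big|\log\frac{\|x_T\|}{\sqrt{r|S|}}+\Theta_T\Big|\le C+35h\Lambda_T.$$

*Proof outline.* While $1/2<c_t<2$, the sum and difference of the block norms stay within $O(K\epsilon)$ of $rV_t$ and $\bar SU_t$, for a number $\bar S\in[S-48\Omega,S]$. On leaving this region, the trajectory enters a cone that traps it and contracts the ratio. Appendix C gives the full proof. ∎

The quantity $\log(U_T/V_T)$ is within $26h(1+\Lambda_T)$ of $2\Lambda_T$. Hence the first term in (4) becomes negative once
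$$\Lambda_T\ge\frac{\log(r/|S|)+C}{2-26h}.$$
Part 3 is a square-root law. Up to the displayed decay and error terms, the surviving block has the size of the geometric mean of $r$ and $|S|$.

**Proposition 3.5 (sharpness).**

1. For every schedule satisfying (3), every $T\ge1$ and every $N\ge2$, there are trajectories with $\mu\ge K\epsilon$, $S>\Omega/2$ and $c_T<1$.
2. There are trajectories with $\kappa=0$ and arbitrarily large $\Lambda_T$ such that $S>0$, $E\sqrt{rS}\ge\epsilon(1+\Lambda_T)/10$ and $c_T=0$.

On an infinite horizon, bifurcation needs no condition on the score.

**Proposition 3.6.** In place of (3), suppose $\alpha_t\le\lambda_t\to0$, $\sum_t\lambda_t=\infty$ and $g_t\to0$. If $x_t$ is bounded and $\liminf\|x_t\|>0$, then $c_t\to0$ or $c_t\to\infty$.

The condition $g_t\to0$ holds when the minibatch gradients are bounded and $\gamma_t\to\infty$. Both propositions are proved in Appendix D.

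## 4 Consequences for Catalyst Pruning

### 4.1 Which filters are pruned

Theorem 3.4 is stated in terms of the gradients met along the run. Under strong regularization the score can be evaluated in advance.

Let the loss be $\mathcal L(D,W,\vartheta)$, where $\vartheta$ collects all other trainable parameters. Include any weight decay in $\mathcal L$, so that $\alpha_t=0$. Start at $(D_0,W_0,\vartheta_0)$ with $D_{0,ii}=\|F_i\|_2>0$, and let $u_i$ be the initial direction of $F_i$.

Assume that the minibatch gradients have conditional mean $\nabla\mathcal L$ given the past, and are uniformly bounded on bounded sets of parameters. Assume that $\nabla\mathcal L$ is continuous at $(vD_0,vW_0,\vartheta_0)$ for almost every $v\in[0,1]$. Define
$$\mathcal I_i=\int_0^1\Big(\langle u_i,\nabla_{F_i}\mathcal L\rangle-\partial_{D_{ii}}\mathcal L\Big)(vD_0,vW_0,\vartheta_0)\,dv.$$

**Theorem 4.1.** Suppose every $\mathcal I_i$ is nonzero. Train all parameters by minibatch heavy ball on $\mathcal L+\gamma\|DW\|_{2,1}$. Let $\gamma\to\infty$ along deterministic schedules satisfying (3), with
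$$\log\gamma\le\Lambda_T\le\gamma^{1/3},\qquad h\Lambda_T\le1.$$
Then the score $S_i$ of channel $i$ satisfies $\gamma S_i\to\mathcal I_i$ in probability. With probability tending to one, the pruned set is exactly $\{i:\mathcal I_i>0\}$, and every channel has $q_T=O(h+\gamma^{-1/2})$ and $\|x_T\|\asymp\gamma^{-1/2}$.

*Proof outline.* Before they separate, all pairs shrink by the common factor $V_t$. The score is then a Riemann sum for $\mathcal I_i/\gamma$ plus a small martingale. See Appendix E. ∎

**Remark 4.2.** The first gradient need not predict the decision. For $N=1$, $d_0=M_0=1$ and $\mathcal L=\frac12(M-\frac34)^2$, the first step makes $c_1>1$. But $\mathcal I=-\frac14$, so the filter is preserved.

The decision can also depend on magnitude alone. Take one neuron of the extended architecture of [1],
$$f(\xi)=b_A+A\big[(D-\overline D)(M\xi+b_W)+\operatorname{ReLU}(M\xi+b_W)\big],$$
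with loss $\log(1+e^{-f(1)})$. Initialize $M=D=\overline D=\varrho>0$, $A=1/\varrho$ and $b_A=b_W=0$. The initial function is $\operatorname{ReLU}$ for every $\varrho$.

On the segment $M=D=v\varrho$, we have $\partial_Mf(1)-\partial_Df(1)=(1-\varrho)/\varrho$. The loss is strictly decreasing in $f(1)$, so $\mathcal I$ has the sign of $\varrho-1$. In the regime of Theorem 4.1, the neuron is pruned if $\varrho>1$ and preserved if $\varrho<1$. Thus the zero-bias claim of [1] does not hold in general.

### 4.2 Fair pruning chance

An approximate form of fairness does hold.

**Theorem 4.3.** Assume (3), with a deterministic schedule and initial point and random $g_t$.

1. If $S$ has a density bounded by $\varphi$, then for every $\bar\epsilon>0$,
$$\big|\mathbb P(c_T>1)-\mathbb P(S>0)\big|\le\mathbb P(\epsilon>\bar\epsilon)+\frac{C\varphi K^2\bar\epsilon^2(1+\Lambda_T)^2}{rE^2}.$$
If also $c_0=1$ and $(g_t)$ has the same law as $(-g_t)$, then $\mathbb P(S>0)=\frac12$.
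2. Let the $g_t$ be independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$. Let $v_t$ be the variance of one coordinate of $n_t$, and put
$$\varsigma^2=2\sigma^2\sum_{k<T}\lambda_k^2\omega_k^2,\qquad \Delta_*=(N-1)\Big(\frac{v_T}{U_TV_T}+2\sum_{k<T}\frac{\lambda_k\omega_kv_k}{V_k}\Big).$$
If $d_0^2=\|M_0\|_2^2+\Delta$, then, as $r\to\infty$ with everything else fixed,
$$\mathbb P(c_T>1)=\frac12+\frac{\Delta-\Delta_*}{\sqrt{2\pi}\,\varsigma\,r}+O\Big(\frac{\log^3r}{r^2}\Big).$$

The proof is in Appendix F. For $N\ge2$ and $c_0=1$, the leading bias favors *preserving* smaller filters, and it is proportional to $N-1$. The initialization $d_0=(\|M_0\|_2^2+\Delta_*)^{1/2}$ cancels it.

## 5 Discussion

Theorem 3.4 uses a smaller range of steps than Theorem 3.2. We do not know whether it extends to the whole range (2), and we have not optimized its constants.

Theorem 4.1 is a limit statement and does not certify the hyperparameters used in the experiments of [1]. The Gaussian gradients in Theorem 4.3 model minibatch noise, whereas real gradients can depend on the filter norm, as Remark 4.2 shows. We report no experiments.

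## 6 Conclusion

The bifurcation of Catalyst survives momentum and the performance loss, including from the boundary $c=1$. Outside an optimal window, and above the noise level, one linear score determines which block survives. This score identifies the pruned set under strong regularization and measures the departure from magnitude-independent pruning.

## Appendix A. Linear recurrences

**Lemma A.1.** Let $\rho\in(0,1)$ and $k_t\le(1-\rho)(1-\beta/\rho)$.

1. Suppose $\mathcal H\phi_t=-k_t\phi_t$ for $t\ge j$, with $\phi_j>0$ and $0\le\phi_{j-1}\le\phi_j$. Then $\phi_{t+1}\ge\rho\phi_t>0$ for $t\ge j$.
2. Suppose $k_t\ge0$ and $\mathcal H\phi_t=-k_t\phi_t+f_t$ in a normed space, with $\phi_{-1}=\phi_0=0$. If $\|f_j\|\le bk_j$ for $j<t$, where $b\ge0$, then $\|\phi_t\|\le b$.

*Proof.* For part 1, induction gives
$$\phi_{t+1}\ge(\rho+\beta/\rho)\phi_t-\beta\phi_{t-1}\ge\rho\phi_t.$$
For part 2, write $\phi_t=\sum_{j<t}G_{t,j}f_j$. Here $G_{\cdot,j}$ is the homogeneous solution with $G_{j,j}=0$ and $G_{j+1,j}=1$, so $G_{t,j}>0$ by part 1. Let $\psi>0$ be the homogeneous solution with $\psi_{-1}=\psi_0=1$. The forcing $f_j=k_j$ produces $1-\psi_t$. Therefore $\sum_jG_{t,j}k_j\le1$. ∎

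Under (3), the lemma applies to all $k_t\le3\lambda_t$: for $\rho=(1+\beta)/2$, its bound is at least $(1-\beta)^2/4$. In particular, (2) holds and $\epsilon\le\max_t\|g_t\|$. Induction on increments shows that $V$ is nonincreasing and $U$ is nondecreasing. Hence
$$0<\omega_k\le\frac1{(1-\beta)U_k}. \tag{A1}$$

**Lemma A.2.** Assume (3), $\phi_{-1}=\phi_0$ and $\mathcal H\phi_t=(\lambda_t-\alpha_t)\phi_t+f_t$. Then
$$\phi_T/U_T=\phi_0+\sum_{k<T}\omega_kf_k.$$
If $|f_k|\le b(\lambda_k-\alpha_k)$ for $k<T$, then $|\phi_t-U_t\phi_T/U_T|\le b$ for $t\le T$.

*Proof.* The Wronskian $J_t=\phi_{t+1}U_t-\phi_tU_{t+1}$ satisfies $J_{-1}=0$ and $J_t=\beta J_{t-1}+U_tf_t$. Thus
$$\frac{\phi_{t+1}}{U_{t+1}}-\frac{\phi_t}{U_t}=\frac1{U_tU_{t+1}}\sum_{k\le t}\beta^{t-k}U_kf_k.$$
Summing proves the identity. The constant sequence $-b$ has forcing $b(\lambda_k-\alpha_k)$. By comparison with it, the displayed increment has absolute value at most $b(1/U_t-1/U_{t+1})$. Sum from $t$ to $T-1$. ∎

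## Appendix B. Proof of Theorem 3.2

The filter stays on a line, so $M_t=y_tu$. Put $\sigma_t=\operatorname{sgn}(d_ty_t)$, $p_t=d_t+y_t$ and $m_t=d_t-y_t$. Then $p_tm_t=d_t^2-\|M_t\|_2^2$, and
$$\mathcal Hp_t=-(\alpha_t+\sigma_t\lambda_t)p_t,\qquad \mathcal Hm_t=-(\alpha_t-\sigma_t\lambda_t)m_t.$$

*Part 1.* Let $\mathsf J$ be the symmetric tridiagonal $t\times t$ matrix with diagonal $(1,1+\beta,\dots,1+\beta)$ and off-diagonal entries $-\sqrt\beta$. Expanding along the last row shows that the solution of $\mathcal H\phi=-k\phi$ with $\phi_{-1}=\phi_0=1$ is
$$\phi_t=\det\big(\mathsf J-\operatorname{diag}(k_0,\dots,k_{t-1})\big).$$

Set $\mathsf B=\mathsf J-\operatorname{diag}(\alpha_k)$, $\mathsf L=\operatorname{diag}(\lambda_k)$ and $\Sigma=\operatorname{diag}(\sigma_k)$. The leading principal minors of $\mathsf B-\mathsf L$ are $V_1,\dots,V_t$, which are positive by Lemma A.1. Hence $\mathsf B\succ\mathsf L\succ0$.

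A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So $\mathsf G=\mathsf L^{1/2}\mathsf B^{-1}\mathsf L^{1/2}$ has nonnegative entries, and $0\prec\mathsf G\prec I$. We obtain $p_tm_t=\Pi_tp_0m_0$ with
$$\Pi_t=\det(\mathsf B-\mathsf L\Sigma)\det(\mathsf B+\mathsf L\Sigma)=(\det\mathsf B)^2\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}[(\mathsf G\Sigma)^{2j}]}j\Big).$$
Entrywise comparison gives $\operatorname{tr}[(\mathsf G\Sigma)^{2j}]\le\operatorname{tr}\mathsf G^{2j}$. The choice $\Sigma=I$ gives $U_tV_t$, so $\Pi_t\ge U_tV_t>0$.

Also $U_tV_t\le(\det\mathsf B)^2\le1$, because a positive solution with $k\ge0$ starting at rest is nonincreasing. Finally, by induction,
$$\frac{U_{t+1}}{U_t}-\frac{V_{t+1}}{V_t}=2\lambda_t+\beta\Big(\frac{V_{t-1}}{V_t}-\frac{U_{t-1}}{U_t}\Big)\ge2\lambda_t.$$
Since $V_{t+1}/V_t\le1$, the bound on $U_t/V_t$ follows.

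*Part 2.* Induction gives $\sigma_t=1$ for $t<t_*$, and $(p_t,m_t)=(rV_t,m_0U_t)$ for $t\le t_*$. This proves the formula.

For later times, we may exchange $d$ and $y$ and assume $m_0>0$. Lemma A.1, applied to $p$ and $m$, gives $d_t>|y_t|$ and $d_{t+1}\ge\rho d_t$. Put $\xi_t=y_t/d_t$ and $w_t=\xi_{t+1}-\xi_t$. Computing $d_t\mathcal Hy_t-y_t\mathcal Hd_t$ yields
$$w_t=\beta\frac{d_{t-1}}{d_{t+1}}w_{t-1}-\operatorname{sgn}(\xi_t)\,\lambda_t\frac{d_t}{d_{t+1}}(1-\xi_t^2).$$
With $\beta'=\beta/\rho^2<1$, it follows that $|w_t|\le\bar w:=\sup_k\lambda_k/(\rho(1-\beta'))$.

Let $t\ge t_*$ and $e=\operatorname{sgn}\xi_t\ne0$. Since $\xi_0>0\ge\xi_{t_*}$, there is a last $j<t$ with $e\xi_j\le0$. The recurrence gives $ew_i\le(\beta')^{i-j}\bar w$ for $j\le i<t$. Thus $q_t=|\xi_t|\le\bar w/(1-\beta')$.

*Part 3.* With $\tau=\lambda_t/(1-\alpha_t)<1$, the update is $q_{t+1}=|q_t-\tau|/(1-\tau q_t)$. Apply the subtraction formula for $\tanh$.

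*Converse.* Here $U_t\ge1$. As long as $V_0,\dots,V_t>0$, the ratios $\rho_t=V_t/V_{t-1}$ satisfy
$$\rho_{t+1}-\rho_t=1+\beta-\alpha-\lambda-\rho_t-\beta/\rho_t\le(1-\sqrt\beta)^2-\alpha-\lambda<0.$$
So there is a first $j$ with $V_j\le0$. If $|m_0|/r$ is small enough, then $\sigma_t=1$ for all $t<j$. Hence $p_jm_j=U_jV_j\,p_0m_0$, with $U_jV_j\le0$. ∎

## Appendix C. Proof of Theorem 3.4

### C.1 Removing the momentum

**Lemma C.1.** Suppose $\phi_{-1}=\phi_0$ and $\mathcal H\phi_t=-\lambda_tf_t$, with $\|f_t\|\le3\|\phi_t\|$ for $t<j$. Put $z_t=\phi_t+\frac\beta{1-\beta}(\phi_t-\phi_{t-1})$. Then $\|z_t-\phi_t\|\le4h\|\phi_t\|$ for $t\le j$. For $t<j$,
$$z_{t+1}=z_t-\ell_tf_t,\qquad\|\phi_{t+1}-\phi_t\|\le4h\|\phi_t\|.$$

*Proof.* The identity is direct. Put $\theta=4h(1-\beta)$, and suppose $\|\phi_t-\phi_{t-1}\|\le\theta\|\phi_t\|$, which holds at $t=0$. Then
$$\|\phi_{t+1}-\phi_t\|\le\theta\Big(1-\frac{1-\beta}4\Big)\|\phi_t\|\le\theta(1-\theta)\|\phi_t\|.$$
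In particular $\|\phi_{t+1}\|\ge(1-\theta)\|\phi_t\|$, so the right side is at most $\theta\|\phi_{t+1}\|$. Both bounds follow by induction. ∎

Apply this to $\phi=U$ or $V$, where $f_t=k_t\phi_t$ with $|k_t|\le2$. We have $|\phi_t/z_t-1|\le4.2h$ and $\ell_t\le h$. Since $|\log(1-w)+w|\le w^2$ for $|w|\le\frac12$, we get $|\log(z_{t+1}/z_t)+\ell_tk_t|\le13h\ell_t$. For $s\le t$, write $\Lambda_{s,t}=\Lambda_t-\Lambda_s$ and $\Theta_{s,t}=\Theta_t-\Theta_s$. Summing gives
$$\Big|\log\frac{U_t}{U_s}-\Lambda_{s,t}+\Theta_{s,t}\Big|,\ \ \Big|\log\frac{V_t}{V_s}+\Lambda_{s,t}+\Theta_{s,t}\Big|\ \le\ 13h(1+\Lambda_{s,t}). \tag{C1}$$

Call $T'\le T$ *safe at level* $\nu$ if $\nu>0$, $\nu\ge K\epsilon$, and $\|x_t\|\ge\nu$ for all $t\le T'$. Fix such a time, and put $\kappa_t=\alpha_t/\lambda_t$. The sequence $\phi=x-n$ satisfies Lemma C.1, because
$$f_t=\nabla R(x_t)-n_t+\kappa_t\phi_t,\qquad\|f_t\|\le2\|\phi_t\|+2\epsilon\le3\|\phi_t\|.$$
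Therefore, for $t\le T'$ with $t<T$,
$$\|x_{t+1}-x_t\|\le4h(\|x_t\|+\epsilon)+2\epsilon\le\|x_t\|/16. \tag{C2}$$
When $\epsilon=0$, this shows inductively that $\mu>0$.

With $e_t=n_t+\kappa_t(z_t-\phi_t)$, we also have
$$z_{t+1}=(1-\ell_t\kappa_t)z_t-\ell_t\nabla R(x_t)+\ell_te_t. \tag{C3}$$
Both $\|z_t-x_t\|$ and $\|e_t\|$ are at most $(4h+1.04\epsilon/\nu)\|x_t\|\le\|x_t\|/20$. Hence both are at most $\delta\|z_t\|$, where
$$\delta=5h+2\epsilon/\nu\le\tfrac1{15},\qquad\ell_t\le\delta/5.$$

### C.2 Leaving the boundary

Write $a_t=|d_t|$, $b_t=\|M_t\|_2$, and $M_t=y_tu+Y_t$ with $Y_t\perp u$. Put $\chi_t=b_t-y_t$. Superscripts $d,y,\perp$ denote the corresponding components of $g_t$ and $n_t$.

**Lemma C.2.** Let $T'$ be safe. Let $s$ be the first $t\le T'$ with $q_t\le\frac12$, or $s=T'$ if there is none. There is $\bar S\in[S-48\Omega,S]$ such that, for all $t\le s$, we have $d_t,y_t>0$, $\|Y_t\|_2\le2\epsilon$, and
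$$|a_t+b_t-rV_t|\le6\epsilon,\qquad|a_t-b_t-\bar SU_t|\le\tfrac2{15}K\epsilon. \tag{C4}$$
If $T'=T$ and $q_t>\frac12$ for all $t\le T$, then
$$\frac{a_T-b_T}{U_T}=S-\sum_{k<T}\lambda_k\omega_k(1+c_k)\chi_k-\frac{\chi_T}{U_T}\in[S-48\Omega,S]. \tag{C5}$$

*Proof.* For $t<s$ we have $\frac12<c_t<2$, and
$$\mathcal H(Y-n^\perp)_t=-(\alpha_t+\lambda_tc_t)(Y-n^\perp)_t+\lambda_t(1-c_t)n_t^\perp. \tag{C6}$$
Since $|1-c_t|\le c_t$, Lemma A.1 gives $\|Y_t\|_2\le2\epsilon$ for $t\le s$.

For $t<s$, both $|d_t|$ and $|y_t|$ are at least $\|x_t\|/2-2\epsilon>\|x_t\|/16$. By (C2), they remain positive through time $s$. Thus, for $t\le s$,
$$0\le\chi_t=\frac{\|Y_t\|_2^2}{b_t+y_t}\le2\epsilon.$$

Put $p_t=d_t+y_t$ and $m_t=d_t-y_t$. Using $b_t=y_t+\chi_t$ and $c_ty_t=d_t-c_t\chi_t$, we find for $t<s$ that
$$\mathcal Hp_t=-(\alpha_t+\lambda_t)p_t-\lambda_t(g_t^d+g_t^y)-\lambda_t(1-c_t)\chi_t,$$
$$\mathcal Hm_t=(\lambda_t-\alpha_t)m_t+\lambda_t(g_t^y-g_t^d)-\lambda_t(1+c_t)\chi_t.$$
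Lemma A.1 bounds $|p_t-rV_t-n_t^d-n_t^y|$ by $2\epsilon$. Since $a_t+b_t=p_t+\chi_t$, the first inequality of (C4) follows.

If $t\le s$ and $q_t>\frac12$, then $b_t\ge60\epsilon$ and $rV_t+\epsilon\le3b_t+7\epsilon\le4b_t$. At such times,
$$\chi_t\le\frac{16\epsilon^2}{rV_t+\epsilon}. \tag{C7}$$

Let $\bar m$ agree with $m$ through time $s$. Continue it to time $T$ by the equation for $m$ with the $\chi$ term deleted. By Lemma A.2 and (C7),
$$\bar S:=\frac{\bar m_T}{U_T}=S-\sum_{k<s}\lambda_k\omega_k(1+c_k)\chi_k\in[S-48\Omega,S].$$
The sequence $\bar m-(n^d-n^y)$ satisfies the equation of Lemma A.2 with forcing
$$2\lambda_t(n_t^d-n_t^y)-\lambda_t(1+c_t)\chi_t\mathbf 1_{t<s},$$
whose absolute value is at most $10\lambda_t\epsilon$. Hence
$$|\bar m_t-\bar SU_t|\le\frac{10\epsilon}{1-\kappa}+4\epsilon.$$
As $a_t-b_t=m_t-\chi_t$, this proves the second inequality of (C4). The same identity and (C7) give (C5). ∎

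Deleting the $\chi$ term at all times in the last argument and taking $t=0$ gives, with no safety assumption,
$$|S-m_0|\le K\epsilon. \tag{C8}$$

We record a consequence for later use. Put $b_*=|m_0|+K\epsilon$. If $rV_t\ge100b_*U_t$, then every $j\le t$ is safe, has $q_j>\frac12$, and satisfies
$$\big\|x_j-\tfrac r2V_j(1,u)\big\|\le b_*U_j. \tag{C9}$$
To see this, suppose $j\le t$ is safe and $q_i>\frac12$ for $i<j$. This holds for $j=0$. Apply Lemma C.2 with $T'=j$. At time $0$, (C4) gives $|\bar S|\le b_*$. At time $j$, (C4) and $\|M_j-b_ju\|_2\le4\epsilon$ give (C9). Its right side is at most $rV_j/100$. So $q_j>\frac12$ and $\|x_j\|\ge49K\epsilon$, and (C2) continues the induction.

### C.3 Trapping

**Lemma C.3.** Let $0<\delta\le\frac1{15}$, $0<\ell\le\delta/5$ and $k\in[0,1]$. Suppose $z\ne0$, $\|x-z\|\le\delta\|z\|$ and $\|e\|\le\delta\|z\|$. Put
$$z'=(1-\ell k)z-\ell\nabla R(x)+\ell e.$$
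Let $A\ge B$ be the block norms of $z$, and let $A',B'$ be the norms of the same blocks of $z'$. Write $\hat q=B/A$.

1. $|A'/A-(1-\ell k)|\le\ell(\hat q+2\delta)$.
2. If $\hat q\ge3\delta$, then $B'\le(1-\ell k)B-(0.66-2\delta)\ell A$.
3. If $\hat q\le0.6$, then $B'/A'\le\max(\hat q-\ell/12,\,4\delta)$.

*Proof.* The gradient in the larger block has norm at most $B+\delta A$. This gives part 1.

For part 2, let $Z$ be the smaller block of $z$. The corresponding block of $x$ is within $B/3$ of $Z$. Its unit direction is therefore within $(2-2\sqrt{8/9})^{1/2}<0.34$ of $Z/B$. The other block of $x$ has norm within $\delta A$ of $A$. So the updated smaller block is within $(0.34+2\delta)\ell A$ of
$$\big((1-\ell k)B-\ell A\big)Z/B.$$
The coefficient is nonnegative, which proves part 2.

For part 3, note that $1-\ell(k+\hat q+2\delta)\in[0.97,1]$. If $3\delta\le\hat q\le0.6$, the first two parts give
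$$B'/A'\le\hat q-\ell\big(0.66-2\delta-\hat q(\hat q+2\delta)\big)\le\hat q-\ell/12.$$
If $\hat q<3\delta$, use $B'\le(1-\ell k)B+(1+2\delta)\ell A$. This gives $B'/A'\le\hat q+2\ell\le4\delta$. ∎

Suppose $T'$ is safe at level $\nu$ and $q_s\le\frac12$ for some $s\le T'$. Then $z_s$ has the same larger block as $x_s$, and its ratio is $\hat q_s\le0.55/0.95<0.6$. Iterating Lemma C.3 along (C3) gives, for $s\le t\le T'$,
$$\hat q_t\le\max\big(0.6-\Lambda_{s,t}/12,\ 4\delta\big),\qquad q_t\le\frac{\hat q_t+\delta}{1-\delta}\le\hat q_t+2\delta\le\tfrac34. \tag{C10}$$
The larger block of $x_t$ is the same throughout this interval.

Part 1 of the lemma also gives
$$\big|\log(\|z_{t+1}\|/\|z_t\|)+\ell_t\kappa_t\big|\le\ell_t(\hat q_t+3\delta).$$
We have $\sum_t\ell_t(0.6-\Lambda_{s,t}/12)_+\le4.4$. Summing and passing from $z$ to $x$ yields
$$\Big|\log\frac{\|x_t\|}{\|x_s\|}+\Theta_{s,t}\Big|\le5+\Big(35h+\frac{14\epsilon}\nu\Big)\Lambda_{s,t}. \tag{C11}$$

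### C.4 Completion of the proof

*Part 1.* The time $T$ is safe at level $\mu$. Apply Lemma C.2. Since $|S|>100\Omega$, we have $\bar S/S\in[\frac12,\frac32]$. Put $\Gamma_t=|S|U_t/(rV_t)$.

Suppose first that $q_t>\frac12$ for all $t\le T$. By (C5), $a_T-b_T$ has the sign of $S$ and absolute value at least $|S|U_T/2$. By (C4), $\|x_T\|\le\frac{20}{19}rV_T$. Hence
$$1-q_T=|a_T-b_T|/\|x_T\|\ge\Gamma_T/3.$$

Otherwise $q_s\le\frac12$, so $|a_s-b_s|\ge\|x_s\|/2\ge K\epsilon/2$. By (C4), $a_s-b_s$ has the sign of $\bar S$, and
$$\tfrac{11}{30}\|x_s\|\le|\bar S|U_s\le\tfrac{17}{15}\|x_s\|,\qquad\tfrac{19}{20}\|x_s\|\le rV_s\le\tfrac{31}{20}\|x_s\|. \tag{C12}$$
Trapping preserves this sign through time $T$. If $\Lambda_{s,T}\ge8$, then (C10) gives $q_T\le6\delta=30h+12\epsilon/\mu$. If $\Lambda_{s,T}<8$, then (C12) and (C1) bound $\Gamma_T$ by an absolute constant $C'$. In that case $q_T\le\frac34\le1-\Gamma_T/(4C')$. This proves (4).

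*Part 2.* By (C1), for $t\le T$,
$$\sqrt{U_tV_t}\ge0.8\,e^{-\Theta_t-13h\Lambda_t}\ge0.8E. \tag{C13}$$
With (A1) and (5), this gives
$$\Omega\le\frac{2\epsilon^2(1+\Lambda_T)}{rE^2}<\frac{|S|}{100}.$$

Put $\nu=E\sqrt{r|S|}/1000\ge K\epsilon(1+\Lambda_T)$. We show by induction that $T$ is safe at level $\nu$. By (C8), $10^6\nu^2\le r(r+\nu)$. Hence $\nu\le r/2\le\|x_0\|$, and time $0$ is safe.

Let $T'$ be safe, and take $s$ from Lemma C.2. By (C4),
$$2\|x_s\|=a_s+b_s+|a_s-b_s|\ge rV_s+\tfrac12|S|U_s-\tfrac{11}{60}\|x_s\|.$$
The arithmetic–geometric mean inequality gives $\|x_s\|\ge\frac12\sqrt{r|S|U_sV_s}$. Apply the first inequality of (C13), and also (C11) if $s<T'$. Since $14\epsilon\Lambda_T/\nu<0.12$, we obtain
$$\|x_{T'}\|\ge0.4e^{-5.12}E\sqrt{r|S|}\ge2\nu.$$
If $T'<T$, then (C2) makes $T'+1$ safe. Thus $\mu\ge\nu\ge K\epsilon$.

For the upper bound, take $T'=T$. Through time $s$, (C4) gives $\|x_t\|\le\frac{20}{19}r$. After time $s$, apply (C11).

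*Part 3.* Since $q_T\le\frac12$, the time $s$ satisfies $q_s\le\frac12$. By (C12), $\|x_s\|$ is within an absolute factor of $\sqrt{r|S|U_sV_s}$. Apply (C1) on $[0,s]$ and (C11) on $[s,T]$. ∎

## Appendix D. Proofs of Propositions 3.5 and 3.6

**Lemma D.1.** Fix the schedule, $T$ and $\Delta=d_0^2-\|M_0\|_2^2$, so that $m_0=\Delta/r$. For all sufficiently large $r$, uniformly over gradient sequences with $\epsilon\le\log r$, we have $\mu\ge K\epsilon$ and
$$\frac{a_T-b_T}{U_T}=S-\frac Qr+O\Big(\frac{\log^3r}{r^2}\Big),$$
where
$$Q=\frac{\|n_T^\perp\|_2^2}{U_TV_T}+2\sum_{k<T}\frac{\lambda_k\omega_k\|n_k^\perp\|_2^2}{V_k}.$$

*Proof.* Estimate (C9) applies through time $T$. It gives safety, $c_t=1+O(\log r/r)$ and $b_t+y_t=rV_t+O(\log r)$. By (C6) and Lemma A.1, $Y_t=n_t^\perp+O(\log^2r/r)$. Hence
$$\chi_t=\frac{\|n_t^\perp\|_2^2}{rV_t}+O\Big(\frac{\log^3r}{r^2}\Big).$$
Substitute into (C5). ∎

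*Proof of Proposition 3.5(1).* Choose a unit vector $e\perp u$. Choose the $g_t$ so that $n_t=(0,e)$ for $1\le t\le T$. They are multiples of $(0,e)$, so $\epsilon=1$ and $S=\Delta/r$.

The number $Q$ is independent of $r$, and $Q\ge1$ because $U_TV_T\le1$. Also $r\Omega\le Q+\lambda_0\omega_0\le1.01Q$. Take $\Delta=0.6Q$. Then $S>\Omega/2$, while Lemma D.1 gives $c_T<1$ for large $r$. ∎

*Proof of Proposition 3.5(2).* Take $N=1$, $u=1$, $\beta=\alpha_t=0$ and $\lambda_t=\lambda=h$. Choose an integer $j$ with $2\le j\lambda\le1/(100\lambda)$, and put $T=2j+1$. For small $\lambda$, this allows arbitrarily large $\Lambda_T$.

Choose $m_0=rV_j/U_j$ and $g_t=0$ for $t<j$. Then $M_j=0$ and $d_j=rV_j=m_0U_j$. Put $\bar g=d_j/(j\lambda)$. Use $g_t=(\bar g,0)$ for $j\le t<2j$, and $g_{2j}=(0,-\bar g)$. This gives $x_{2j}=0$ and $c_T=0$. Moreover $\epsilon\le\bar g$, and
$$S=m_0-\bar g\sum_{k=j}^{2j}\frac\lambda{(1+\lambda)^{k+1}}\ge m_0-\frac{\bar g}{U_j}\ge\frac{m_0}2.$$
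Thus $rS\ge d_j^2/2\ge(\epsilon j\lambda)^2/2$. The claim follows from $1+\Lambda_T\le3j\lambda$ and $E\ge0.49$. ∎

*Proof of Proposition 3.6.* Equation (1) gives $x_{t+1}-x_t=\beta(x_t-x_{t-1})+o(1)$, so the increments tend to zero. The sequence $z_t=x_t+\frac\beta{1-\beta}(x_t-x_{t-1})$ satisfies (C3) with $e_t=\kappa_t(z_t-x_t)-g_t\to0$. For any fixed $\delta\in(0,\frac1{15}]$, Lemma C.3 therefore applies at all sufficiently late times.

While $\hat q_t>0.6$, part 2 of that lemma decreases the smaller block norm by at least $\ell_t\|z_t\|/2$ per step. These decrements have infinite sum, so eventually $\hat q_t\le0.6$. From then on the larger block is fixed, and part 3 gives $\limsup q_t\le6\delta$. Let $\delta\to0$. ∎

## Appendix E. Proof of Theorem 4.1

Let $x^{(i)}=(D_{ii},F_i)$, and let $r_i$ be the value of $r$ for channel $i$. Choose a bounded open set $\mathcal B$ containing all parameters with $\|\vartheta-\vartheta_0\|_2\le1$ and $\|x^{(i)}\|\le Ce^{35}r_i$ for every $i$. Here $C\ge1$ is the constant of Theorem 3.4.

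Let $\bar g$ bound the minibatch gradients on $\mathcal B$, and replace them by zero outside $\mathcal B$. We analyze this modified run. It satisfies
$$\epsilon\le\bar g/\gamma,\qquad\|\vartheta_t-\vartheta_0\|_2\le\bar g\Lambda_T/\gamma\to0.$$
The hypotheses also give $h\to0$.

Fix $\tau\ge0$, and define $k=k(\tau)$ by $\Lambda_k\le\tau<\Lambda_{k+1}$. By (C1), $U_k\to e^\tau$ and $V_k\to e^{-\tau}$. By (C9), the parameters at step $k$ tend to $(e^{-\tau}D_0,e^{-\tau}W_0,\vartheta_0)$, uniformly over minibatch outcomes.

Next we show that $(1-\beta)\omega_k\to e^{-\tau}$. The upper bound is (A1). For the lower bound, keep the first $J=\lceil h^{-1/2}/(1-\beta)\rceil$ terms of the sum defining $\omega_k$. We have $\beta^J\to0$, and these $J$ steps increase $\Lambda$ by at most $\sqrt h+h$. So eventually $k+J\le T$, and $U_j\to e^\tau$ uniformly for $k\le j\le k+J$. This proves the limit. By (A1) and (C1), we also have $(1-\beta)\omega_{k(\tau)}\le2e^{-\tau/2}$ for $\tau<\Lambda_T$.

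Let $\Psi_{i,k}$ be the conditional mean of $\gamma(\langle u_i,g_k^M\rangle-g_k^d)$ in channel $i$, given the past. Dominated convergence and the substitution $v=e^{-\tau}$ give
$$\sum_{k<T}\lambda_k\omega_k\Psi_{i,k}=\int_0^{\Lambda_T}(1-\beta)\omega_{k(\tau)}\Psi_{i,k(\tau)}\,d\tau\longrightarrow\mathcal I_i.$$
The rest of $\gamma S_i$ is a sum of martingale differences. Its variance is at most
$$4\bar g^2\sum_k\lambda_k^2\omega_k^2\le16\bar g^2h\to0.$$
Thus $\gamma S_i\to\mathcal I_i$ in probability.

With probability tending to one, every $S_i$ has the sign of $\mathcal I_i$ and size of order $1/\gamma$. Since $E\ge e^{-35}$, the left side of (5) is then of order $\gamma^{-1/2}$. Its right side is $O(\gamma^{-2/3})$. So Theorem 3.4 applies to every channel.

By (C1), $U_T/V_T$ is at least a constant times $\gamma^2$. The first term in (4) is therefore eventually negative. This gives the stated decisions, margins and sizes.

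Finally, part 2 of Theorem 3.4 keeps the modified run inside $\mathcal B$ on this event. There it coincides with the original run. ∎

## Appendix F. Proof of Theorem 4.3

*Part 1.* By Theorem 3.4, the events $\{c_T>1\}$ and $\{S>0\}$ agree unless $\epsilon>\bar\epsilon$ or
$$|S|\le\frac{10^6K^2\bar\epsilon^2(1+\Lambda_T)^2}{rE^2}.$$
The density bound controls the probability of the latter event. If $c_0=1$, then $S$ is an odd function of $(g_t)$, which proves the last assertion.

*Part 2.* The score is Gaussian with mean $\Delta/r$ and variance $\varsigma^2$. The variable $Q$ of Lemma D.1 depends only on the components $g_t^\perp$. Hence $Q$ is independent of $S$, has all moments, and has mean $\Delta_*$.

Gaussian tails give $\mathbb P(\epsilon>\log r)=O(r^{-2})$. Let $\Phi$ be the standard normal distribution function. Lemma D.1, independence and the bounded density of $S$ yield
$$\mathbb P(c_T>1)=\mathbb E\,\Phi\Big(\frac{\Delta-Q}{\varsigma r}\Big)+O\Big(\frac{\log^3r}{r^2}\Big).$$
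The expansion $\Phi(w)=\frac12+w/\sqrt{2\pi}+O(|w|^3)$, valid uniformly in $w$, completes the proof. ∎
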